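# A Space Dilation Algorithm for Solving Nonconvex/Affine Feasibility Problems with a Hidden Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Teboulle proved that gradient projection finds the common point of an affine space and a nonconvex set at a linear rate when a restricted condition number is below 2. That number depends on the Euclidean norm in which residuals are measured. We show that it is enough for the condition to hold in *some* Euclidean norm, unknown to the algorithm. This hypothesis depends on the linear map only through its null space. For every closed set, replacing scalar backtracking by rank-one updates gives the linear rate associated with the best norm. The price is an additive number of projections that is optimal in the worst case up to a logarithm. A version requiring no problem constants converges superlinearly whenever the set is smooth at the solution.

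**Keywords:** Nonconvex affine feasibility, gradient projection, space dilation, restricted isometry, optimal preconditioning, superlinear convergence.

**AMS Subject Classification:** 90C26, 90C30, 90C53

## 1 Introduction

Let $\mathcal A:\mathbb E\to\mathbb V$ be a nonzero linear map between Euclidean spaces, and let $m=\dim\mathbb V$. Given $b\in\mathbb V$ and a closed set $\mathcal C\subseteq\mathbb E$, we study the problem

$$(NCF)\qquad \text{find } x\in\mathcal C \text{ such that } \mathcal Ax=b.$$

It is commonly solved by applying the gradient projection method to $f(x)=\frac12\|\mathcal Ax-b\|^2$:

$$(GP)\qquad x_{k+1}\in P_{\mathcal C}\big(x_k-T_k^{-1}\nabla f(x_k)\big).$$

Here $P_{\mathcal C}(y)$ is the set of points of $\mathcal C$ nearest to $y$.

Beck and Teboulle [1] showed that (GP) converges linearly when $\mathcal A$ is nearly a multiple of an isometry on differences of points of $\mathcal C$. Later work improved the constants for sparse vectors and low-rank matrices [10, 15, 16] and treated other sets [12, 14]. These hypotheses are sensitive to how the equations are written. Rescaling, repeating or combining equations leaves (NCF) unchanged, yet can destroy them.

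In this paper we remove that dependence for an arbitrary closed set, accessed only through its projection. We prove three results.

- If some system of linear combinations of the equations satisfies the hypothesis of [1], a variable metric form of (GP) converges linearly without knowing that system. Its rate is arbitrarily close to the rate that [1] gives for the best such system (Theorem 4.1).
- With a fixed parameter schedule, the asymptotic rate is governed by the best *local* condition number. At smooth points of $\mathcal C$, the squared error after $k$ steps is at most $(c/k)^{k/4}$ (Theorem 4.2).
- Not knowing the good system costs a number of projections nearly linear in $m$, and no deterministic method can avoid a linear cost (Corollary 4.1 and Proposition A.1).

Section 2 fixes the setting and gives examples. Section 3 reviews earlier results and introduces the new hypothesis. The algorithm is analyzed in Section 4, and the lower bound is proved in the appendix.

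## 2 Problem Statement, Motivation and Examples

### 2.1 General Problem Statement

Throughout, $\bar x$ is a solution of (NCF). For a positive definite operator $M$ on $\mathbb V$, we write $\|v\|_M^2=\langle v,Mv\rangle$.

The sets considered in [1] are $\mathcal C_s=\{x:\varphi(x)\le s\}$, where $\varphi\ge0$ is lower semicontinuous, even and subadditive, with $\varphi(0)=0$. They satisfy $\mathcal C_s-\mathcal C_s\subseteq\mathcal C_{2s}$. The main examples of $\varphi$ are the number of nonzero entries and the rank.

We only require $\mathcal C$ to be closed. To take advantage of any further structure, fix $\gamma\in[0,1]$ such that

$$\|x^+-y\|^2+\gamma\|x^+-\bar x\|^2\le\|\bar x-y\|^2\quad\text{for all } y\in\mathbb E,\ x^+\in P_{\mathcal C}(y). \tag{2.1}$$

The value $\gamma=0$ is always valid, and it suffices for the comparison with [1]. For convex sets one can take $\gamma=1$. The algorithm does not use $\gamma$.

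### 2.2 Motivation and Examples

**Example 2.1** (*Sparse vectors and low-rank matrices*). Let $\mathcal C$ be the set of matrices of rank at most $s$, and let $\operatorname{rank}\bar x\le\bar s$, where $1\le\bar s\le s$. Then (2.1) holds with $\gamma=1-c$, where $c=\sqrt{\bar s/s}$. This is the relative concavity bound of Liu and Barber [10]. We verify it by an argument used in [15].

With $z=y-x^+$, inequality (2.1) is equivalent to $\|x^++z/c-\bar x\|^2\ge\|z/c\|^2$. Let $\sigma$ be the $s$th singular value of $y$. The matrix $x^++z/c$ has $s$ singular values from $x^+$, each at least $\sigma$. The others come from $z/c$ and are at most $\sigma/c$. If $j$ of its $\bar s$ largest singular values belong to the second group, the Eckart–Young theorem gives

$$\|x^++z/c-\bar x\|^2-\|z/c\|^2\ge(s-\bar s+j)\sigma^2-\frac{j\sigma^2}{c^2}=(s-\bar s)\Big(1-\frac j{\bar s}\Big)\sigma^2\ge0.$$

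For sparse vectors, replace singular values by absolute values of entries.

**Example 2.2** (*Mixed and semi-random measurements*). Start from a system that satisfies the hypothesis of [1]. Append arbitrary equations that hold at $\bar x$, and multiply the result by an unknown invertible matrix. No information is lost, but the restricted condition number can become arbitrarily large. Without the multiplication, this is the semi-random model studied for sparse vectors in [8] and for low-rank matrices in [5].

## 3 A Hidden Restricted Isometry Property – HRIP

### 3.1 Restricted Isometry in a Prescribed Norm

The scalable restricted isometry property SRIP$(2s,\alpha)$ of [1] asks for $\nu,\mu>0$ with $\mu/\nu<\alpha$ such that

$$\nu\|d\|\le\|\mathcal Ad\|\le\mu\|d\|\quad\text{for all } d\in\mathcal C_{2s}.$$

Put $\kappa_0=\mu^2/\nu^2$.

**Theorem 3.1** ([1, Theorem 4.1]). *Let $\mathcal C=\mathcal C_s$ and $x_0\in\mathcal C$. Under SRIP$(2s,\sqrt2)$, method (GP) with $T_k=\mu^2$ satisfies $f(x_{k+1})\le(\kappa_0-1)f(x_k)$. Under SRIP$(2s,\sqrt2/\eta)$, backtracking by a factor $\eta>1$ gives the same bound with $\eta\kappa_0-1$.*

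For matrices, Zhang [15] proved global linear convergence when $\kappa_0<1+2\sqrt{s/\bar s}$. For vectors, Zhao and Luo [16] proved it when the restricted isometry constant of order $3s$ is below $(\sqrt5-1)/2$. These results, like those for general sets in [12, 14], concern the given norm of $\mathbb V$. The analysis of alternating projections in [6] concerns another prescribed norm, obtained by orthonormalizing the equations.

Guarantees that tolerate an unknown norm exist for particular sets. The algorithms of [5, 8] handle an unknown reweighting of the equations. Minimization of the $\ell_1$ or nuclear norm depends only on the affine space, and it succeeds when $\kappa_0<3+2\sqrt2$ [3]. These methods rely on the structure of sparsity or rank, which leaves the following question.

**Main question:** Using only projections onto a general closed set, can one converge as fast as if the best norm on $\mathbb V$ were known?

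### 3.2 HRIP: Hidden Restricted Isometry Property

**Definition 3.1.** Let $\kappa\ge1$ and $N\succ0$. We say that HRIP$(\kappa,N)$ holds if

$$\|\mathcal A(x-x')\|_N^2\le\|x-x'\|^2\quad\text{for all }x,x'\in\mathcal C, \tag{3.1}$$

$$\|x-\bar x\|^2\le\kappa\|\mathcal A(x-\bar x)\|_N^2\quad\text{for all }x\in\mathcal C. \tag{3.2}$$

Let $\kappa_*$ be the infimum of $\kappa$ over all such pairs. Let $\kappa_{\rm loc}\le\kappa_*$ be the infimum over pairs for which (3.1) and (3.2) hold on the intersection of $\mathcal C$ with some neighborhood of $\bar x$.

Inequality (3.2) implies that $\bar x$ is the only solution of (NCF).

**Lemma 3.1.** *The number $\kappa_*$ depends on $\mathcal A$ only through $\ker\mathcal A$. If $\mathcal C=\mathcal C_s$ and $W\mathcal A$ satisfies SRIP$(2s,\alpha)$ for some linear map $W$, then $\kappa_*<\alpha^2$.*

*Proof.* Suppose a semidefinite $N_0$ satisfies (3.1) and (3.2) with constant $\kappa$. For $0<t<1$, the definite operator $(1-t)N_0+t\|\mathcal A\|^{-2}I$ satisfies them with constant $\kappa/(1-t)$. So allowing semidefinite operators does not change $\kappa_*$.

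The second claim now follows with $N_0=W^*W/\mu^2$. For the first, if $\ker\mathcal A'=\ker\mathcal A$, then $\mathcal A'=W\mathcal A$ for some $W$. An operator $N'$ for $\mathcal A'$ gives the operator $W^*N'W$ for $\mathcal A$, and the roles of the two maps can be exchanged. □

Thus the hypothesis of Theorem 3.1 implies $\kappa_*<2$, and so does the setting of Example 2.2. The converse fails even for orthonormal equations.

**Example 3.1.** Let $\mathcal C$ be the set of 1-sparse vectors in $\mathbb R^{3+p}$, with $p>1$, and let $\bar x=\mathbf e_1$. Put

$$g=(0,0,0,p^{-1/2},\dots,p^{-1/2}),\qquad v=4\mathbf e_1-\mathbf e_2-\mathbf e_3+g.$$

Let $\mathcal A=I-vv^T/19$, the orthogonal projector onto $v^\perp$. The map $\mathcal B=I-vg^T$ has the same kernel, and $\|\mathcal Bd-d\|\le\sqrt{38/p}\,\|d\|$ for 2-sparse $d$. Hence $\kappa_*\to1$ as $p\to\infty$.

Nevertheless, (GP) started at $0$ fails for every choice of positive stepsizes under which $f$ does not increase. Indeed, for $i=2,3$,

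$$2f(a\mathbf e_i)=(3-8a+18a^2)/19,$$

so $f(a\mathbf e_i)\le f(0)$ forces $0\le a\le4/9$. At such a point $a\mathbf e_2$, the first entry of $-\nabla f$ is $(3-4a)/19$, the third is $(4+a)/19$, and the last $p$ entries equal $-(4+a)/(19\sqrt p)$. The third is strictly the largest of these in modulus, so the next iterate is a multiple of $\mathbf e_2$ or $\mathbf e_3$. The case $a\mathbf e_3$ is symmetric.

The iterates therefore never leave these two axes. This covers the backtracking rule of [1] and alternating projections ($T_k=1$).

## 4 A Gradient Projection Method with Space Dilation

### 4.1 The Method

For $M\succ0$, $v\ne0$ and $t>0$, define

$$M[v,t]=M+(t-1)\frac{(Mv)(Mv)^*}{\|v\|_M^2}.$$

This operation multiplies the squared length of $v$ by $t$ and preserves lengths in the $M$-orthogonal complement of $v$.

> **Gradient projection with dilation (GPD)**
>
> **Input:** $x_0\in\mathcal C$, $M_0\succ0$, $\eta>1$, $\theta>1$.
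>
> **Step $k\ge0$:** Put $r_k=\mathcal Ax_k-b$, and stop if $r_k=0$. Set $M\leftarrow M_k$.
>
> (a) Choose $x^+\in P_{\mathcal C}(x_k-\mathcal A^*Mr_k)$ and put $d=x^+-x_k$.
>
> (b) If $\|\mathcal Ad\|_M>\|d\|$, set $M\leftarrow M[\mathcal Ad,1/\eta]$ and return to (a).
>
> (c) Set $x_{k+1}=x^+$, $\widehat M_k=M$ and $M_{k+1}=M[r_k,\theta]$.

The test in (b) is that of [1], but a failure shrinks the metric only in the offending direction. Step (c) stretches it along the residual. Each update costs $O(m^2)$ operations.

The operation $M[v,t]$ is Shor's space dilation [13], and the potential used below is that of Byrd and Nocedal [2]. The idea of learning a preconditioner from failed tests or online feedback appears, for smooth convex minimization, in [4, 7, 9]. In the present problem, convergence itself depends on the lower bound (3.2), which involves the unknown $\bar x$ and cannot be checked directly. We will show that step (c) enforces it on average.

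### 4.2 Linear Rate of Convergence Analysis for GPD

Assume HRIP$(\kappa,N)$. If $\lambda_1,\dots,\lambda_m>0$ are the eigenvalues of $M^{-1}N/\eta$, put

$$\Psi(M)=\sum_{i=1}^m(\lambda_i-1-\ln\lambda_i)\ge0.$$

We use the constants

$$\Delta=\Psi(M_0),\qquad \rho=\theta\eta\kappa,\qquad \beta=\frac\rho{\rho-1},\qquad \omega=\ln\eta-1+\frac1\eta>0.$$

**Lemma 4.1.** *We have $\min(1,t)M\preceq M[v,t]\preceq\max(1,t)M$, and*

$$\Psi(M[v,t])=\Psi(M)+\ln t+\Big(\frac1t-1\Big)\frac{\|v\|_N^2}{\eta\|v\|_M^2}. \tag{4.1}$$

*Proof.* With the unit vector $p=M^{1/2}v/\|v\|_M$,

$$M[v,t]=M^{1/2}\big(I+(t-1)pp^*\big)M^{1/2}.$$

This gives the order relations and $\det M[v,t]=t\det M$. It also gives

$$M[v,t]^{-1}=M^{-1}+\Big(\frac1t-1\Big)\frac{vv^*}{\|v\|_M^2}.$$

Substituting in $\Psi(M)=\operatorname{tr}(M^{-1}N/\eta)-\ln\det(M^{-1}N/\eta)-m$ yields (4.1). □

For each step with $r_k\neq0$, define

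$$e_k=\|x_k-\bar x\|^2,\qquad w_k=e_k\big/\|r_k\|_{\widehat M_k}^2 .$$

Thus $w_k$ is the constant that the current metric achieves in (3.2) at the current point.

**Proposition 4.1.** *Every step ends after finitely many returns from (b) to (a). If steps $0,\dots,k-1$ are performed, with $n_k$ returns in total, then*

$$n_k\le\frac{\Delta+k\ln\theta}{\omega},\qquad \sum_{j=0}^{k-1}(w_j-\rho)\le\frac{\rho\Delta}{\theta-1}. \tag{4.2}$$

*Proof.* At a return, (3.1) gives $\|\mathcal Ad\|_N\le\|d\|<\|\mathcal Ad\|_M$. By (4.1) with $t=1/\eta$, the change in $\Psi$ is at most $-\ln\eta+(\eta-1)/\eta=-\omega$. Since $\Psi\ge0$, every step is finite.

By (3.2), $\|r_j\|_N^2\ge e_j/\kappa$. So the change in $\Psi$ in part (c) of step $j$ is at most

$$\ln\theta-\Big(1-\frac1\theta\Big)\frac{w_j}{\eta\kappa}=\ln\theta-\frac{\theta-1}{\rho}\,w_j .$$

Adding all the changes,

$$0\le\Psi(M_k)\le\Delta-\omega n_k+k\ln\theta-\frac{\theta-1}\rho\sum_{j<k}w_j.$$

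Both claims follow, the second because $\ln\theta\le\theta-1$. □

We can now prove the main result.

**Theorem 4.1.** *Let $\mathcal C$ be closed and suppose that HRIP$(\kappa,N)$ holds. For any input and any choice of nearest points, the iterates of GPD satisfy*

$$\|x_k-\bar x\|^2\le\beta\exp\Big(1+\frac{\beta\Delta}{\theta-1}\Big)\,q^k\,\|x_0-\bar x\|^2,\qquad q=\frac{\theta(\rho-1)}{1+\gamma\theta\rho}. \tag{4.3}$$

*As $\eta,\theta\downarrow1$, the factor $q$ tends to $(\kappa-1)/(1+\gamma\kappa)$. Consequently, if*

$$(1-\gamma)\kappa_*<2, \tag{4.4}$$

*and in particular if $\kappa_*<2$, then GPD converges linearly to $\bar x$ for all $\eta,\theta$ sufficiently close to 1.*

*Proof.* Consider step $j$, and put $M=\widehat M_j$ and $y=x_j-\mathcal A^*Mr_j$. For every $x$,

$$\|x-y\|^2=\|x-x_j\|^2+2\langle Mr_j,\mathcal Ax-b\rangle+\text{a term independent of }x.$$

Hence (2.1) reads

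$$\|x_{j+1}-x_j\|^2+2\langle Mr_j,r_{j+1}\rangle+\gamma\|x_{j+1}-\bar x\|^2\le e_j.$$

The point $x_{j+1}$ was accepted, so $\|x_{j+1}-x_j\|^2\ge\|r_{j+1}-r_j\|_M^2$. Expanding this square gives

$$\|r_j\|_M^2+\|r_{j+1}\|_M^2+\gamma\|x_{j+1}-\bar x\|^2\le e_j. \tag{4.5}$$

Bound (4.3) is trivial if $k=0$ or $r_k=0$, so assume $k\ge1$ and $r_k\ne0$. Then (4.5) shows that $w_j>1$ for $j<k$. Lemma 4.1 gives $\widehat M_{j+1}\preceq M_{j+1}\preceq\theta\widehat M_j$, so (4.5) also implies

$$e_{j+1}\Big(\gamma+\frac1{\theta w_{j+1}}\Big)\le e_j\Big(1-\frac1{w_j}\Big),\qquad j<k. \tag{4.6}$$

Define

$$h(w)=\frac{\theta w}{1+\gamma\theta w},\qquad \psi(w)=\Big(1-\frac1w\Big)h(w)=\frac{\theta(w-1)}{1+\gamma\theta w}.$$

Multiplying the inequalities (4.6) and using $1-1/w_0\le1$, we obtain

$$e_k\le e_0\,h(w_k)\prod_{j=1}^{k-1}\psi(w_j). \tag{4.7}$$

On $(1,\infty)$ the function $\psi$ is positive, increasing and concave, so $\ln\psi$ is concave. Since $\psi(\rho)=q$,

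$$\psi(w)\le q\exp\big(c(w-\rho)\big),\qquad c=\frac1{\rho-1}-\frac{\gamma\theta}{1+\gamma\theta\rho}\in\Big(0,\frac1{\rho-1}\Big].$$

If $w_k\ge\rho$, then $h(w_k)\le\beta\psi(w_k)$, and we set $l=k$. Otherwise $h(w_k)\le h(\rho)=\beta q$, and we set $l=k-1$. In both cases (4.7) gives

$$e_k\le\beta q^k\exp\Big(c\sum_{j=1}^{l}(w_j-\rho)\Big)e_0 .$$

By (4.2) and $w_0>1$, the sum is at most $\rho-1+\rho\Delta/(\theta-1)$. Together with $0<c\le1/(\rho-1)$, this proves (4.3).

Finally, $(\kappa-1)/(1+\gamma\kappa)<1$ exactly when $(1-\gamma)\kappa<2$. □

For example, $\kappa=3/2$ and $\eta=\theta=1.05$ give $q<0.69$ on every closed set, however badly $\mathcal A$ is conditioned in the given norm. That conditioning affects only an additive term in the complexity.

**Corollary 4.1.** *In the setting of Theorem 4.1, suppose that $q<1$ and $N\preceq M_0\preceq LN$. For $0<\varepsilon<1$, GPD reaches $\|x_k-\bar x\|^2\le\varepsilon\|x_0-\bar x\|^2$ after*

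$$O\big(m\ln(2L)+\ln(1/\varepsilon)\big)$$

*projections, rejected ones included. The implied constant depends only on $\kappa,\gamma,\eta,\theta$.*

*Proof.* The eigenvalues of $M_0^{-1}N/\eta$ lie in $[1/(\eta L),1]$, so $\Delta\le m\ln(\eta L)$. Bound the number of steps $k$ by (4.3), and then the number of projections $k+n_k$ by (4.2). □

As in ordinary backtracking, one should therefore start with a long step, taking $M_0$ to be a large multiple of the identity. An overestimate is paid for only logarithmically.

**Remark 4.1** (*Unknown weights*). Suppose that $\mathbb V=\mathbb R^m$ and $N$ is diagonal, as in the semi-random model. Then the metric can be kept diagonal, and each update costs only $O(m)$.

Take $M_0$ diagonal, and replace $M[v,t]$ by the diagonal matrix with entries

$$\frac{M_{ii}}{1+(1/t-1)p_i},\qquad p_i=\frac{M_{ii}v_i^2}{\|v\|_M^2}.$$

The order relations of Lemma 4.1 still hold, and $\operatorname{tr}(M^{-1}N)$ changes by the same amount as before. Since $\sum_ip_i=1$, concavity of the logarithm gives $-\sum_i\ln(1+(1/t-1)p_i)\le\ln t$. So (4.1) holds with "$\le$", which is all that the proofs above use.

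### 4.3 Superlinear Convergence without Problem Constants

Theorem 4.1 holds for all pairs $(\kappa,N)$ simultaneously, since the algorithm knows none of them. We now exploit this near the solution.

> **Restarted GPD.** For $i=0,1,2,\dots$, let $K=2^i$. Perform $K$ steps of GPD from the latest iterate, with initial metric $M_0$ and
> $$\eta=1+K^{-1/4},\qquad\theta=1+K^{-2/3}.$$

We number the iterates consecutively, so that phase $i$ produces $x_K,\dots,x_{2K-1}$.

**Theorem 4.2.** *Assume (4.4), and let $x_0\in\mathcal C$ and $M_0\succ0$ be arbitrary. Restarted GPD either stops at $\bar x$ or has the following properties.*

*(i) Its first $k$ steps use $k+O(k^{5/6})$ projections.*

*(ii) Its iterates satisfy*

$$\limsup_{k\to\infty}\|x_k-\bar x\|^{2/k}\le\frac{\kappa_{\rm loc}-1}{1+\gamma\kappa_{\rm loc}}<1 .$$

*(iii) If $\mathcal C$ coincides near $\bar x$ with a $C^2$ submanifold, there is a constant $c$ such that*

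$$\|x_k-\bar x\|^2\le(c/k)^{k/4}\qquad\text{for all } k\ge1.$$

*The constants may depend on the problem and the input, but not on $k$.*

*Proof.* Fix an HRIP pair $(\kappa,N)$ with $(1-\gamma)\kappa<2$. Since $1<\eta\le2$, the number $\Delta$ is bounded over all phases.

(i) We have

$$\omega=\int_1^\eta\frac{t-1}{t^2}\,dt\ge\frac{(\eta-1)^2}8.$$

By (4.2), phase $i$ contains at most $8K^{1/2}(\Delta+K^{1/3})=O(K^{5/6})$ returns. Summing over the phases with $K\le k$ proves the claim.

(ii) Since $\rho\ge\eta$, we have $\beta\le\eta/(\eta-1)\le2K^{1/4}$. The prefactor in (4.3) is therefore $\exp(O(K^{11/12}))$. Let $q_j$ be the value of $q$ in the phase that produces $x_j$. Applying (4.3) to successive phases gives

$$e_k\le\exp\big(O(k^{11/12})\big)\prod_{j=1}^kq_j. \tag{4.8}$$

As $q_j\to(\kappa-1)/(1+\gamma\kappa)$, it follows that

$$\limsup_{k\to\infty} e_k^{1/k}\le\frac{\kappa-1}{1+\gamma\kappa}<1. \tag{4.9}$$

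Next we localize. The proof of (4.3) for a phase uses (3.1) and (3.2) only at the iterates and trial points of that phase, extended by one further step. Throughout these steps,

$$\|M\|\le\theta^K\|M_0\|\le\exp(K^{1/3})\|M_0\|.$$

Because $x_k\in\mathcal C$, each trial point satisfies

$$\|x^+-x_k\|\le2\|\mathcal A^*Mr_k\|\le2\|\mathcal A\|^2\|M\|\sqrt{e_k}.$$

By (4.9), there is thus an $a>0$ such that, for large $i$, all these points lie within $\delta_i=\exp(-aK)$ of $\bar x$.

Hence any pair $(\kappa,N)$ that is valid in a neighborhood of $\bar x$ can be used in (4.3) for all sufficiently late phases. The earlier phases contribute a constant factor, so the first inequality of (4.9) holds for this pair too. Taking the infimum over such pairs proves (ii).

(iii) Let $\mathcal T$ be the tangent space at $\bar x$. Each unit vector of $\mathcal T$ is a limit of vectors $(x-\bar x)/\|x-\bar x\|$ with $x\in\mathcal C$. By (3.2), $\mathcal A$ is therefore injective on $\mathcal T$. Choose $N_1\succ0$ such that $\|\mathcal Ad\|_{N_1}=\|d\|$ for all $d\in\mathcal T$.

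Near $\bar x$, the set $\mathcal C$ is the graph over $\mathcal T$ of a $C^2$ map whose derivative vanishes at $\bar x$. So if $x,x'\in\mathcal C$ are within a small distance $\delta$ of $\bar x$, the difference $d=x-x'$ satisfies $\operatorname{dist}(d,\mathcal T)=O(\delta)\|d\|$. Consequently, for some constant $c_1$,

$$(1-c_1\delta)\|d\|\le\|\mathcal Ad\|_{N_1}\le(1+c_1\delta)\|d\|.$$

In each late phase we may thus use the pair

$$N=\frac{N_1}{(1+c_1\delta_i)^2},\qquad\kappa=\Big(\frac{1+c_1\delta_i}{1-c_1\delta_i}\Big)^2=1+O(\delta_i).$$

For these pairs $\Delta$ remains bounded, and $q\le\theta(\rho-1)=O(K^{-1/4})$. The phase producing $x_j$ has $K>j/2$, so (4.8) holds with $q_j\le c_2j^{-1/4}$ for some constant $c_2$. The inequality $k!\ge(k/3)^k$ completes the proof. □

**Remark 4.2.** Part (iii) applies to vectors with exactly $s$ nonzero entries and to matrices of rank exactly $s$. For these, it strengthens the conclusion of Theorem 3.1 even under the original hypothesis. Fast local rates are known for methods that solve a Newton system adapted to a particular set, such as [17]. GPD uses no tangent space and solves no linear system.

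**Remark 4.3.** Some limits of these results should be noted. Unlike Theorem 3.1, estimate (4.3) does not assert a decrease at every step, and its prefactor can be large. In Example 2.1, condition (4.4) reads $\kappa_*<2\sqrt{s/\bar s}$. The thresholds of [15] for (GP), and of [3] for convex relaxation when $s=\bar s$, are numerically larger, and we do not improve those constants. The gain over [15] is the replacement of $\kappa_0$ by $\kappa_*$, which can be smaller by an arbitrary factor. The gain over [3] is that $\mathcal C$ may be any closed set.

## Appendix

We show that a cost linear in $m$ cannot be removed from Corollary 4.1, even when $\kappa=1$. The proof is a resisting oracle argument of the kind used for linear equations in [11].

**Proposition A.1.** *Let $m\ge3k+3$, let $\mathbb E=\mathbb R^m\times\mathbb R^m$, and let $\mathcal A$ return the first component. Fix a unit vector $b$ and let $x_0=0$. For every deterministic method that accesses $\mathcal C$ through $k$ projections, there is a subspace $\mathcal C$ containing a solution $\bar x$ such that:*

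*(i) HRIP$(1,N)$ holds for some $N$ with $I\preceq N\preceq4m^2I$;*

*(ii) the output $\hat x$ satisfies $\|\hat x-\bar x\|^2\ge\frac12\|x_0-\bar x\|^2$.*

*Proof.* Let $p=2k+2$. We will choose orthonormal vectors $u_1,\dots,u_p\in\mathbb R^m\times\{0\}$, with $u_1=(b,0)$, and orthonormal vectors $v_1,\dots,v_p\in\{0\}\times\mathbb R^m$. The vectors

$$z_j=\tfrac12(u_j-u_{j+1}+v_j+v_{j+1})\quad(j<p),\qquad z_p=\tfrac1{\sqrt2}(u_p+v_p)$$

are then orthonormal. Let $\mathcal C$ be their span.

Write $x\in\mathcal C$ as $x=2\sum_{j<p}t_jz_j+\sqrt2\,t_pz_p$, and put $t_0=0$. Then

$$\mathcal Ax=\sum_{j=1}^p(t_j-t_{j-1})\mathcal Au_j.$$

Thus $|t_j|\le\sqrt p\,\|\mathcal Ax\|$, and so $\|\mathcal Ax\|\le\|x\|\le2p\|\mathcal Ax\|$. Define $N$ on $\mathcal A(\mathcal C)$ by $\|\mathcal Ax\|_N=\|x\|$, and as the identity on the orthogonal complement. This gives (i).

The solution $\bar x$ has $t_1=\dots=t_p=1$. Hence $\|\bar x\|^2=4p-2=8k+6$, and $\langle\bar x,v_j\rangle=2$ for $j\ge2$.

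Fix $v_1$ arbitrarily. When the method asks for the projection of its $i$th point $y_i$, choose $u_{i+1}$ and $v_{i+1}$ orthogonal to the vectors already chosen and to $y_1,\dots,y_i$. Answer with $\sum_{j\le i}\langle y_i,z_j\rangle z_j$. After the method outputs $\hat x$, choose the remaining vectors orthogonal also to $\hat x$ and to all the queries. Each choice is subject to at most $(p-1)+(k+1)<m$ linear conditions, so it is possible.

Since $z_j\perp y_i$ for $j>i$, every answer equals $P_{\mathcal C}(y_i)$. Since $\hat x\perp v_j$ for $k+2\le j\le p$,

$$\|\hat x-\bar x\|^2\ge4(k+1)>\tfrac12\|\bar x\|^2 .\qquad\square$$

These instances belong to the class of [1]: take $\varphi=0$ on $\mathcal C$, $\varphi=1$ elsewhere, and $s=1/4$. Reducing the squared error by more than half on all of them requires $\Omega(m)$ projections. By Corollary 4.1, GPD with $M_0=4m^2I$ does so with $O(m\ln m)$.
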